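# PDHG-Net Beyond Emulation: Optimal Depth for PageRank and Markov Decision Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

PDHG-Net is a neural network for linear programming (LP) obtained by unrolling the primal-dual hybrid gradient method (PDHG). It is known that the network can reproduce PDHG. We ask how much faster than PDHG it can be on its main benchmark, the PageRank LP. For graphs with at most $N$ vertices and $\ell_1$ error $\epsilon$, we prove that the optimal depth at width $w\ge C\log^2(1/\epsilon)$ is
$$\Theta\Big(\log\frac1\epsilon+\frac{\log\log N}{\log w}\Big).$$
At fixed accuracy, $\Theta(\log\log N)$ neurons are necessary and sufficient. In contrast, PDHG needs $\Omega(N)$ iterations, and the network without its ReLUs needs $\Omega(\sqrt N)$ layers at any width. No single network works on all graphs, but one does work on preferential-attachment graphs of every large size. For the value vector of discounted Markov decision LPs, the optimal depth at fixed accuracy is $\Theta(\log N)$, and extra width does not reduce it.

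## 1 Introduction

First-order methods (FOMs) reach very large LPs because they use the constraint matrix only through matrix-vector products. A prominent example is PDHG (Chambolle & Pock, 2011), which underlies the solver PDLP (Applegate et al., 2021).

B. Li et al. (2024) unrolled PDHG into a trainable network, PDHG-Net, by replacing projections with ReLUs and vectors with several channels. They proved that width 10 suffices to reproduce PDHG. They deduced that $O(1/\epsilon)$ neurons reach accuracy $\epsilon$, with a constant that depends on the instance. Their experiments suggest much more. On PageRank LPs, a four-layer network saves thousands of PDLP iterations, even on graphs larger than the training graphs.

An emulation theorem cannot account for such a saving, since it spends one layer per iteration. This leads to our question:

> *On the PageRank LP, how much shallower can PDHG-Net be than the algorithm it unrolls?*

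We determine the optimal depth and find a doubly exponential gap. Our contributions are as follows.

- **Optimal depth.** We give upper and lower bounds that match in size, accuracy and width once $w\ge C\log^2(1/\epsilon)$. At fixed accuracy they match at every width above a constant.
- **Separation from PDHG.** PDHG, with or without its standard diagonal preconditioner, needs polynomially many iterations. So does every activation-free PDHG-Net, even with weights tuned to the instance.
- **Size generalization.** No finite PDHG-Net is accurate on all graphs. On preferential-attachment graphs, the kind used in the benchmark, $O(\log\frac1\epsilon\log\log\frac1\epsilon)$ neurons suffice at all large sizes.
- **Markov decision LPs.** Constant width and logarithmic depth suffice for every discounted Markov decision LP. Logarithmic depth is necessary for every width and activation.

These results concern expressive power in exact arithmetic. We make no claim about training and report no experiments.

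## 2 PDHG-Net for the PageRank LP

### 2.1 Standard PDHG on the PageRank LP

An LP $\mathcal M=(G;l,u,c;h)$ asks to minimize $c^\top x$ subject to $Gx\ge h$ and $l\le x\le u$. Fix a rational damping factor $\lambda\in(0,1)$, such as $0.85$. All unspecified constants depend only on $\lambda$.

The *PageRank LP* of a column-stochastic matrix $S\in\mathbb R^{n\times n}$ is
$$G=I-\lambda S,\qquad h=\tfrac{1-\lambda}{n}\mathbf 1,\qquad c=u=\mathbf 1,\qquad l=0. \tag{1}$$
Since $G^{-1}=\sum_t\lambda^tS^t$ is nonnegative, the unique optimum is the probability vector $\pi=G^{-1}h$. The *error* of $x$ is $\|x-\pi\|_1$. For an undirected graph, $S_{ij}=1/\deg(j)$ when $i,j$ are adjacent, and $S_{ij}=0$ otherwise.

Our upper bounds hold for every $S$, and our PageRank lower bounds use simple undirected graphs. The benchmark also has a normalization row, which Appendix G treats.

With positive diagonal step matrices $D_\tau,D_\sigma$, PDHG iterates
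$$
\begin{aligned}
x^{k+1}&=\mathrm{Proj}_{l\le x\le u}\big(x^k-D_\tau(c-G^\top y^k)\big),\\
y^{k+1}&=\mathrm{Proj}_{y\ge0}\big(y^k+D_\sigma(h-2Gx^{k+1}+Gx^k)\big).
\end{aligned}
$$
Let $\tau,\sigma$ be the largest entries of $D_\tau,D_\sigma$.

**Proposition 2.1.** *Consider the star on $n\ge64/\lambda^2$ vertices. Suppose $\|D_\sigma^{1/2}GD_\tau^{1/2}\|_2\le1$ and $\tau\sigma\le1$. Start from $x^0=0$ and $y^0=\theta\mathbf 1$, where $0\le\theta\le1/(1-\lambda)$. If a convex combination of $x^0,\dots,x^K$ has error at most $\lambda/16$, then $K^2\ge\lambda^2n/(8\tau\sigma)$.*

*In particular, $K=\Omega(n)$ for scalar step sizes, and $K=\Omega(\sqrt n)$ for the $\ell_1$ preconditioner of Pock & Chambolle (2011).*

### 2.2 The Architecture and Its Linear Part

**Architecture of PDHG-Net** (B. Li et al., 2024). Start from $X^0=[x^0,l,u,c]$ and $Y^0=[y^0,h]$. For $k=0,\dots,K-1$, compute
$$
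\begin{aligned}
X^{k+1}&=\mathrm{ReLU}\big(X^kU_x^k-\tau_k(c\mathbf 1^\top-G^\top Y^kU_y^k)\big),\\
Y^{k+1}&=\mathrm{ReLU}\big(Y^kV_y^k+\sigma_k(h\mathbf 1^\top-2GX^{k+1}W_x^k+GX^kV_x^k)\big).
\end{aligned}
$$
For $k\ge1$, the matrices $X^k,Y^k$ have $d_k$ columns, called channels. The *depth* is $K$, the *width* is $\max_kd_k$, and the number of *neurons* is $2\sum_kd_k$. As in the original emulation proof, the outputs $\hat x,\hat y$ are fixed linear combinations of the last channels. We take $x^0=0$ and $y^0=\mathbf 1$, and call $X$ the *variable side* and $Y$ the *constraint side*.

Suppose the ReLUs are deleted. Since $G^\top\mathbf 1=(1-\lambda)\mathbf 1$, induction shows that on (1) every channel of $X^K$ lies in
$$\mathcal K_K=\operatorname{span}\{(G^\top G)^j\mathbf 1:0\le j<K\}.$$
The same space contains the iterates of conjugate gradients on the normal equations, started at zero. It also contains those of projection-free PDHG with arbitrary adaptive scalar steps, momentum and restarts.

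**Theorem 2.2.** *There is a constant $\epsilon_1>0$ with the following property. For every $K\ge2$ there is a graph with $O(K^2)$ vertices on which every vector in $\mathcal K_K$ has error at least $\epsilon_1$.*

Thus width and learned coefficients alone cannot bring the depth below order $\sqrt n$.

### 2.3 Design of an Optimal PDHG-Net

Power iteration, $x\leftarrow x+(h-Gx)$, solves (1) in $O(\log(1/\epsilon))$ steps. However, it adds the residual of constraint $i$ to variable $i$. PDHG-Net is not given this pairing: a residual $r$ reaches the variables only as $G^\top r=r-\lambda S^\top r$, mixed with the residuals of the neighbors. Our design has three ingredients.

**ReLU as a decoder.** Let $\operatorname{clip}(z)=\min(z^+,1)$ entrywise, and set
$$\operatorname{dec}(\beta)=\operatorname{clip}\big(G^\top\beta/(1-\lambda)\big).$$
If $\beta\in[0,1]^n$, then $S^\top\beta\in[0,1]^n$, and hence
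$$\beta_i\in\{0,1\}\quad\Longrightarrow\quad\operatorname{dec}(\beta)_i=\beta_i. \tag{2}$$
So all constraints can simultaneously send one exact bit to their own variables.

**Channels as digits.** A number in $[1/N,N]$ is determined up to a factor of two by $O(\log\log N)$ bits of its exponent. With $w$ channels, a constant number of layers sends $\Theta(\log w)$ of these bits.

**Pipelining.** Power iteration does not amplify multiplicative errors. Each step can therefore start on the leading digits of the previous step while the remaining digits are still being sent.

Let $K^*(N,\epsilon,w)$ be the least depth of a PDHG-Net of width at most $w$ that has error at most $\epsilon$ on every PageRank LP with $n\le N$.

**Theorem 2.3.** *There are constants $C,\epsilon_0>0$ such that the following hold for $N\ge16$, $e^{-N}\le\epsilon\le\epsilon_0$ and $w\ge C$.*

1. $K^*=\Omega\big(\log\frac1\epsilon+\frac{\log\log N}{\log w}\big)$.
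2. *If $w\ge C\log^2\frac1\epsilon$, then* $K^*=O\big(\log\frac1\epsilon+\frac{\log\log N}{\log w}\big)$.
3. *At every width $w\ge C$,* $K^*=O\big(\log\frac1\epsilon\cdot\big(1+\frac{\log\log(N/\epsilon)}{\log w}\big)\big)$.

*For fixed $\epsilon$, the least number of neurons is $\Theta(\log\log N)$.*

The lower bound says that the cost of sending exponents is unavoidable. We build a graph with $\Theta(\log N)$ degree scales on which $G^\top$ annihilates the scale away from the boundary levels. The variables can then tell the scales apart only through ReLU breakpoints.

This goes beyond earlier guarantees in two respects. First, emulation results (B. Li et al., 2024; Yang et al., 2024) inherit the rate of the emulated FOM. S. Chen et al. (2026) obtain heavy-ball acceleration for a related network in its linear regime, and Theorem 2.2 shows that no such linear mechanism reaches our depth. Second, the construction of Q. Li et al. (2024) has polylogarithmic depth and needs a nonnegative matrix. Here the matrix has mixed signs, the depth is doubly logarithmic, and there is a matching lower bound.

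### 2.4 Generalization Across Sizes

By Theorem 2.3, every fixed PDHG-Net has error above $\epsilon_0$ on some graph. The obstruction is mass on vertices of very large PageRank.

**Theorem 2.4.** *For $H\ge1$, $0<\epsilon\le\epsilon_0$ and $w\ge C$, there is a PDHG-Net of width at most $w$ and depth $O\big(\log\frac1\epsilon\cdot(1+\frac{\log\log(H/\epsilon)}{\log w})\big)$ such that, on every PageRank LP of every size $n$,*
$$\|\hat x-\pi\|_1\le\epsilon+\frac1{1-\lambda}\sum_i(\pi_i-H/n)^+.$$

**Corollary 2.5.** *Consider the preferential-attachment model of Bollobás et al. (2001) with three edges per new vertex. For $0<\epsilon\le\epsilon_0$, one constant-width PDHG-Net with $O(\log\frac1\epsilon\log\log\frac1\epsilon)$ neurons has error at most $\epsilon$ with probability tending to one as $n\to\infty$.*

## 3 PDHG-Net for Markov Decision LPs

The decoder also works when the optimal basis is unknown. A discounted Markov decision process has $m$ states and $n\ge m$ actions. Each action $a$ belongs to a state $s(a)$ and has a cost $c_a\in[0,1]$. Its transition distribution is column $a$ of a matrix $P$. Every state has an action.

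Let $E_{sa}=1$ if $s=s(a)$, and $E_{sa}=0$ otherwise. The *Markov decision LP* has
$$G=E-\lambda P,\qquad h=\tfrac{1-\lambda}{m}\mathbf 1,\qquad l=0,\qquad u=\mathbf 1.$$
An optimal dual solution is the value vector $v^*$, defined by
$$v^*_s=\min_{a:\,s(a)=s}\big(c_a+\lambda(P^\top v^*)_a\big).$$

**Theorem 3.1.** *Let $0<\epsilon\le1/2$ and $N\ge2$.*

1. *A constant-width PDHG-Net of depth $O(\log N\log\frac1\epsilon)$ satisfies $\|\hat y-v^*\|_\infty\le\epsilon$ on every Markov decision LP with $n\le N$.*
2. *Every PDHG-Net with this guarantee has depth $\Omega(\log N)$. This holds at any width, and with any entrywise activations in place of ReLU.*

Here the costs must travel from variables to constraints. In that direction, messages can cancel exactly for $\Omega(\log N)$ layers.

## 4 Conclusions and Future Direction

On its own benchmark problem, PDHG-Net can be doubly exponentially shallower than PDHG, and its nonlinearity is essential for this.

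The remaining dependence on $N$ has a simple architectural remedy. In the absence of self-loops, the entrywise positive part $G^+$ equals $I$ for PageRank and $E$ for decision processes. A network that may also multiply by $G^+$ and its transpose needs only $O(\log(1/\epsilon))$ layers. It can run power iteration in the first case, and replace Step 1 of Appendix F by one multiplication in the second.

Three questions remain open.

- For $w\ll\log^2(1/\epsilon)$, our bounds do not match jointly in $N$ and $\epsilon$.
- Proposition 2.1 and Theorem 2.2 do not cover full PDLP, which combines projections with adaptive heuristics.
- Our constructions use large weights, and we do not know whether training finds anything like them.

## References

- Andersen, R., Chung, F., Lang, K. Local graph partitioning using PageRank vectors. FOCS, 2006.
- Applegate, D., et al. Practical large-scale linear programming using primal-dual hybrid gradient. NeurIPS, 2021.
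- Bollobás, B., Riordan, O., Spencer, J., Tusnády, G. The degree sequence of a scale-free random graph process. *Random Structures & Algorithms*, 2001.
- Chambolle, A., Pock, T. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*, 2011.
- Chen, S., He, J., Clougherty, C., Mishne, G., Holtz, C. Neural algorithmic reasoning for graph saddle-point problems. arXiv:2610.07255, 2026.
- Chen, Z., Liu, J., Wang, X., Lu, J., Yin, W. On representing linear programs by graph neural networks. ICLR, 2023.
- He, B., Yuan, X. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci.*, 2012.
- Jin, Y., Sidford, A. Efficiently solving MDPs with stochastic mirror descent. ICML, 2020.
- Khalife, S., Tonelli-Cueto, J. Is uniform expressivity too restrictive? Towards efficient expressivity of graph neural networks. arXiv:2410.01910, 2024.
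- Li, B., et al. PDHG-unrolled learning-to-optimize method for large-scale linear programming. ICML, 2024.
- Li, Q., et al. On the power of small-size graph neural networks for linear programming. NeurIPS, 2024.
- Li, Q., et al. Towards explaining the power of constant-depth graph neural networks for structured linear programming. ICLR, 2025.
- Loukas, A. What graph neural networks cannot learn: depth vs width. ICLR, 2020.
- Lu, J., Shen, Z., Yang, H., Zhang, S. Deep network approximation for smooth functions. *SIAM J. Math. Anal.*, 2021.
- Pock, T., Chambolle, A. Diagonal preconditioning for first order primal-dual algorithms in convex optimization. ICCV, 2011.
- Qian, C., Chételat, D., Morris, C. Exploring the power of graph neural networks in solving linear optimization problems. AISTATS, 2024.
- Rosenbluth, E., Tönshoff, J., Grohe, M. Some might say all you need is sum. IJCAI, 2023.
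- Sherman, J. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. STOC, 2017.
- Špalek, R. A dual polynomial for OR. arXiv preprint, 2008.
- Telgarsky, M. Benefits of depth in neural networks. COLT, 2016.
- Yang, L., et al. An efficient unsupervised framework for convex quadratic programs via deep unrolling. arXiv:2412.01051, 2024.

## A Related Work

### A.1 FOMs for Large-Scale LP

Applegate et al. (2021) use PageRank as a source of large instances for general LP solvers, and note that LP is not the best way to compute it. Our results likewise concern a general-purpose architecture and do not improve on specialized PageRank algorithms. The residual update in Appendix D.3 is a parallel form of the push method (Andersen et al., 2006).

Non-Euclidean FOMs can avoid polynomial dependence on dimension in $\ell_1$–$\ell_\infty$ problems (Sherman, 2017), and have been applied to decision processes (Jin & Sidford, 2020). They use operations such as exponentials and global normalization, and their bounds are polynomial in $1/\epsilon$.

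### A.2 Expressive Power of Networks for LP

Z. Chen et al. (2023) prove universal approximation for LPs of bounded size. Qian et al. (2024) simulate interior-point methods. Q. Li et al. (2024, 2025) simulate algorithms for packing, covering and other structured LPs.

For general graph networks, Loukas (2020) derives depth-width bounds from limits on communication. Our lower bounds allow unlimited precision. Rosenbluth et al. (2023) show that sum aggregation cannot uniformly express other aggregations. Khalife & Tonelli-Cueto (2024) obtain doubly logarithmic upper bounds for logical queries with suitable activations. We know of no earlier tight depth bound for PDHG-Net on the LP classes studied here.

We borrow the median of three shifted approximations from Lu et al. (2021), the counting of linear pieces from Telgarsky (2016), and the interpolation nodes of Appendix C from Špalek (2008).

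## B Proof of Proposition 2.1

We use the proximal-point form of PDHG (He & Yuan, 2012). Put $z=(x,y)$ and
$$Q=\begin{pmatrix}D_\tau^{-1}&G^\top\\G&D_\sigma^{-1}\end{pmatrix}\succeq0.$$
The updates say that $Q(z^k-z^{k+1})\in F(z^{k+1})$. Here $F(z)$ is $(c-G^\top y,\;Gx-h)$ plus the normal cone of $[l,u]\times\mathbb R^n_{\ge0}$ at $z$. Since $F$ is monotone, $\|z^{k+1}-z^k\|_Q$ is nonincreasing in $k$.

We have $c-G^\top y^0\ge0$, so $x^1=0$ and $y^1=y^0+D_\sigma h$. Thus $\|z^1-z^0\|_Q^2\le\sigma/n$. For a convex combination $z=(x,y)$ of $z^0,\dots,z^K$, completing the square in $y-y^0$ gives
$$\|x\|_2^2/\tau-\sigma\|Gx\|_2^2\le\|z-z^0\|_Q^2\le K^2\sigma/n.$$

The center of the star has PageRank at least $\lambda/(1+\lambda)\ge\lambda/2$. If $x$ has error at most $\lambda/16$, then
$$\|x\|_2\ge7\lambda/16,\qquad \|Gx\|_2\le\|h\|_2+2\|x-\pi\|_1\le\lambda/4.$$
As $\tau\sigma\le1$, we obtain $K^2/n\ge33\lambda^2/(256\tau\sigma)\ge\lambda^2/(8\tau\sigma)$.

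The center's row gives $\|G\|_2^2\ge\lambda^2n$, so scalar steps have $\tau\sigma\le1/(\lambda^2n)$. The Pock–Chambolle steps are the reciprocals of the column and row $\ell_1$ norms, so they have $\tau\sigma\le1$. ∎

## C Proof of Theorem 2.2

**1. One component.** Take a complete bipartite graph with sides of sizes $a\le b$, and put $s=b/a$. On vectors that are constant on each side, $G^\top G$ acts as
$$\begin{pmatrix}1&-\lambda\\-\lambda&1\end{pmatrix}\begin{pmatrix}1&-\lambda s\\-\lambda/s&1\end{pmatrix}=\begin{pmatrix}1+\lambda^2/s&-\lambda(1+s)\\-\lambda(1+1/s)&1+\lambda^2s\end{pmatrix}.$$
Its eigenvalues $t^-(s)<t^+(s)$ have product $(1-\lambda^2)^2$ and sum $2+\lambda^2(s+1/s)$. At $s=1$ they are $(1\pm\lambda)^2$. For $s\ge1$, it follows that $t^+$ is increasing and
$$t^-<1,\qquad\lambda^2s\le t^+\le s+3,\qquad\frac{dt^+}{ds}\le\frac{t^+}{t^+-t^-}\le\frac1\lambda.$$

Normalize the eigenvector $\phi$ for $t^-$ to equal $1$ on the small side. On the large side it equals $\lambda(1+1/s)/(1+\lambda^2s-t^-)$, which lies in $(0,1]$ if $s\ge2/\lambda$.

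Suppose this graph is a component of an $n$-vertex graph. The large side has PageRank at least $(1-\lambda)b/n$, and the small side has at least $\lambda$ times as much. Hence
$$\langle\phi,\pi\rangle\ge\lambda(1-\lambda)b/n. \tag{3}$$

**2. The graph.** Let $(\omega_0,\dots,\omega_K)=(1,2,4,9,\dots,K^2)$, the squares together with $2$. Set
$$T_i=\Big(3+\frac2\lambda\Big)\frac{K^2}{\omega_i}\Big(1+\frac1K\Big)^{K-i},\qquad a_i=\lceil\omega_i/K\rceil.$$
Let $b_i\ge a_i$ be the least integer with $t^+(b_i/a_i)\ge T_i$, and put $s_i=b_i/a_i$. Since $t^+(1)<T_i$ and $a_iT_i\ge K/\lambda$,
$$T_i\le t^+(s_i)\le T_i+\frac1{\lambda a_i}\le\Big(1+\frac1K\Big)T_i.$$
Therefore $s_i\ge T_i-3\ge(2/\lambda)K^2/\omega_i$ and $s_i=O(K^2/\omega_i)$. This gives
$$K^2/\omega_i\le b_i=O(K+K^2/\omega_i).$$
The disjoint union of these $K+1$ components has $n=O(K^2)$ vertices. Its eigenvalues $t_i=t^-(s_i)$ satisfy $t_{i+1}/t_i\ge\omega_{i+1}/\omega_i$.

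**3. Interpolation.** The last inequality gives, factor by factor,
$$\prod_{j\ne i}|1-t_i/t_j|^{-1}\le\prod_{j\ne i}|1-\omega_i/\omega_j|^{-1}\le10/\omega_i. \tag{4}$$
To check the second bound, first let $\omega_i=k^2$. The product is then
$$\frac{2(K!)^2}{(K-k)!(K+k)!}\cdot\frac2{|k^2-2|}\le\frac8{k^2}.$$
For $\omega_i=2$, it is at most $\prod_{j\ge1}|1-2/j^2|^{-1}<5$, by Euler's product for the sine.

Now let $x\in\mathcal K_K$. Since $G^\top G\pi$ is a nonzero multiple of $\mathbf 1$, we have $\pi-x=q(G^\top G)\pi$ for a polynomial $q$ with $\deg q\le K$ and $q(0)=1$. The eigenvectors $\phi_i$ have disjoint supports and entries in $[0,1]$. By (3),
$$\|\pi-x\|_1\ge\sum_i|q(t_i)|\langle\phi_i,\pi\rangle\ge\frac{\lambda(1-\lambda)K^2}{n}\sum_i\frac{|q(t_i)|}{\omega_i}.$$
Lagrange interpolation at $0$ and (4) show that the last sum is at least $1/10$. Since $n=O(K^2)$, the theorem follows. ∎

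## D Proofs of the Upper Bounds in Section 2

### D.1 Programming the network

Set $\tau_k=\sigma_k=1$. Carry $c$ and $h$ as channels and use them to cancel the built-in terms $c\mathbf 1^\top$ and $h\mathbf 1^\top$. Store a signed channel $z$ as the pair $z^+,(-z)^+$.

Each of the following operations then takes $O(1)$ layers and $O(1)$ extra channels:

- a linear combination of channels on one side;
- an entrywise minimum or maximum of two channels, a median of three, or a clip;
- a product with $G$ or $G^\top$.

Independent operations can run in parallel.

For (1), both sides can form the channel $\mathbf 1/n$, as $h/(1-\lambda)$ and $G^\top h/(1-\lambda)^2$ respectively. We use it for all additive constants. By positive homogeneity, we may work in units of $1/n$. **In D.2–D.4, therefore, $h=(1-\lambda)\mathbf 1$ and the target is $p=n\pi$.** Inequalities and logarithms of vectors are entrywise.

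### D.2 Sending one digit

ReLU networks are continuous and cannot round exactly, so we round on three shifted grids. For $\eta>0$ and $j\in\{0,1,2\}$, let
$$\Gamma_{\eta,j}=\{e^{\eta(k+j/3)}:k\in\mathbb Z\}.$$
For $a>0$, let $\lfloor a\rfloor_{\eta,j}$ be the largest point of $\Gamma_{\eta,j}$ not exceeding $a$. Call $a$ *$(\eta,j)$-safe* if the open interval $(a,ae^{\eta/4})$ contains no point of $\Gamma_{\eta,j}$. The three grids together have logarithmic spacing $\eta/3$, so each $a$ is safe for at least two values of $j$.

A real triple $(v_0,v_1,v_2)$ is an *$\eta$-code* of $a$ if $v_j=\lfloor a\rfloor_{\eta,j}$ whenever $a$ is $(\eta,j)$-safe. Any such code satisfies
$$e^{-\eta}a\le\operatorname{median}(v_0,v_1,v_2)\le a. \tag{5}$$
A code of a vector consists of three channels that form a code in each coordinate.

**Lemma D.1.** *Fix $\eta>0$, $R\ge1$ and an integer $B\ge3$. Let $a,a'\in[1/R,R]^n$ satisfy $|\log a'-\log a|\le2\eta$. Suppose each side holds an $\eta$-code of $a$, not necessarily the same one, and the constraint side holds $a'$. Then $O(1)$ layers with $O(B)$ channels produce an $(\eta/B)$-code of $a'$ on each side. The weights depend only on $\lambda,\eta,R,B$.*

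*Proof.* Put $\eta'=\eta/B$. For each pair $(j,j')$, let $\mu_0<\dots<\mu_J$ be the numbers of the form
$$e^{\eta'(k+j'/3)-\eta j/3},\qquad k\in\mathbb Z,$$
that lie in $[e^{-3\eta},e^{3\eta}]$. Then $J\le6B$. The constraint side computes
$$
\begin{aligned}
\beta_r&=\operatorname{clip}\Big(1+\frac{4R}{\eta'}(a'-\mu_rv_j)\Big),\qquad 1\le r\le J,\\
v_{jj'}&=\mu_0v_j+\sum_{r=1}^J(\mu_r-\mu_{r-1})\min(v_j,R\beta_r).
\end{aligned}
$$
The variable side computes $v_{jj'}$ by the same formula, using its own $v_j$ and $\operatorname{dec}(\beta_r)$ in place of $\beta_r$. Each side outputs $v'_{j'}=\operatorname{median}_j v_{jj'}$.

Fix a coordinate in which $a'$ is $(\eta',j')$-safe, and take any $j$ for which $a$ is $(\eta,j)$-safe there. On both sides, $v_j=\lfloor a\rfloor_{\eta,j}\in(0,R]$. Since $\eta=B\eta'$, the numbers $\mu_rv_j$ are exactly the points of $\Gamma_{\eta',j'}$ in $[e^{-3\eta}v_j,e^{3\eta}v_j]$. This interval contains $\lfloor a'\rfloor_{\eta',j'}$, which therefore equals $\mu_{r^*}v_j$ for some $r^*$.

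For $r\le r^*$ we have $\beta_r=1$. For $r>r^*$, safety gives
$$\mu_rv_j-a'\ge a'\eta'/4\ge\eta'/(4R),$$
so $\beta_r=0$. All other coordinates of $\beta_r$ lie in $[0,1]$, so by (2) the variable side receives these bits exactly. On both sides the sum telescopes to $v_{jj'}=\lfloor a'\rfloor_{\eta',j'}$.

This holds for at least two values of $j$, so the median has the same value. ∎

### D.3 Proof of Theorem 2.4 and Theorem 2.3(3)

Let $\xi=(1-\lambda)\epsilon/2$ and choose $B=\Theta(w)$ so that the construction fits in width $w$. Start from $x=0$. We maintain $x\ge0$ and $r=h-Gx\ge0$. These imply
$$r\le G^{-1}r=p-x\le p,\qquad\|p-x\|_1=\|r\|_1/(1-\lambda).$$

In one round, the constraint side forms $a=\min(r,H)+\xi$. Put $\eta_0=\log((H+1)/\xi)$, so that $|\log a|\le\eta_0$. Both sides start from an $\eta_0$-code of $\mathbf 1$, which consists of constants. Apply Lemma D.1 repeatedly with target $a$ until the mesh is at most $\log2$. This takes $O(1+\log\eta_0/\log B)$ layers.

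By (5), the variable side now has a vector $v$ with $a/2\le v\le a$. It adds $z=(v-\xi)^+$ to $x$. We have
$$0\le z\le r,\qquad z\ge\tfrac12\big(r-(p-H)^+-\xi\big).$$
The new residual $r'=r-z+\lambda Sz$ is nonnegative. With $\rho=(1-\lambda)/2$,
$$\|r'\|_1=\|r\|_1-(1-\lambda)\|z\|_1\le(1-\rho)\|r\|_1+\rho\big(\|(p-H)^+\|_1+n\xi\big).$$
After $t$ rounds,
$$\frac{\|p-x\|_1}{n}\le(1-\rho)^t+\frac\epsilon2+\frac{\|(p-H)^+\|_1}{(1-\lambda)n}.$$
Taking $t=O(\log(1/\epsilon))$ proves Theorem 2.4. For Theorem 2.3(3), take $H=N$, which makes the last term vanish. ∎

### D.4 Proof of Theorem 2.3(2)

Let $f(x)=h+\lambda Sx$, $p_0=h$ and $p_t=f(p_{t-1})$. Then
$$(1-\lambda)\mathbf 1\le p_{t-1}\le p_t\le N\mathbf 1,\qquad\|p-p_t\|_1=\lambda^{t+1}n.$$
Choose $T=O(\log(1/\epsilon))$ with $\lambda^{T+1}\le\epsilon/2$. Set
$$B=\lfloor\sqrt w\rfloor\ge3,\qquad\eta_k=B^{-k}\log\frac N{1-\lambda},\qquad R=e^{2\eta_0}.$$

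We run stages $t=0,\dots,T$ on separate channels. Stage $t$ is *at level $k$* if both sides hold $\eta_k$-codes of a common vector $a_{t,k}$ with
$$|\log a_{t,k}-\log p_t|\le\eta_k. \tag{6}$$
Every stage starts at level $0$ with $a_{t,0}=\mathbf 1$. Suppose the constraint side can form a vector $a_{t,k+1}$ satisfying (6) at level $k+1$. It is within $2\eta_k$ of $a_{t,k}$ in logarithm, so Lemma D.1 advances the stage. For stage $0$, use $a_{0,k+1}=h$.

For $t\ge1$, suppose stage $t-1$ is at level $k+2$, and put $\delta=\eta_{k+2}$. Let $x$ and $\tilde x$ be the medians of its codes on the variable and constraint sides. The constraint side forms
$$a_{t,k+1}=\tilde x+(h-Gx)^+.$$
By (5), $|\log\tilde x-\log x|\le\delta$. So $a_{t,k+1}$ is within a factor $e^\delta$ of
$$x+(h-Gx)^+=\max(x,f(x)).$$
By (5) and (6), $x$ is within a factor $e^{2\delta}$ of $p_{t-1}$. Since $f$ has nonnegative coefficients, $\max(x,f(x))$ is within the same factor of $\max(p_{t-1},p_t)=p_t$. The total logarithmic error is at most $3\delta\le\eta_{k+1}$, as required.

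Let stage $t$ wait for $2t$ rounds and then advance one level per round. When it leaves level $k$, stage $t-1$ is at level $k+2$, so the schedule is valid. A round uses $O(1)$ layers and $O(TB)$ channels. This fits in width $w$ when $w\ge C\log^2(1/\epsilon)$ and $C$ is large enough.

After $2T+\lceil\log_B(8\eta_0/\epsilon)\rceil$ rounds, the variable-side median of stage $T$ is within a factor $e^{\epsilon/4}$ of $p_T$. Its $\ell_1$ distance from $p$ is at most $(e^{\epsilon/4}-1+\epsilon/2)n\le\epsilon n$. The depth is $O(\log(1/\epsilon)+\log\log N/\log w)$. ∎

### D.5 Proof of Corollary 2.5

We use the standard bound $n\pi\le\deg$. It follows from $G\deg=(1-\lambda)\deg\ge nh$ and $G^{-1}\ge0$. The same argument applies to multigraphs, with loops counted twice.

The average degree in the model is $6$. Bollobás et al. (2001) prove that, for each fixed $d\ge3$, the fraction of vertices of degree $d$ converges in probability to $\nu_d=24/(d(d+1)(d+2))$. This law also has mean $6$. Hence, for fixed $H$, in probability,
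$$\frac1n\sum_i(\deg(i)-H)^+=6-\frac1n\sum_i\min(\deg(i),H)\longrightarrow\sum_d(d-H)^+\nu_d\le\frac{24}H.$$
Apply Theorem 2.4 with $w=\lceil C\rceil$, accuracy $\epsilon/2$ and $H=96/((1-\lambda)\epsilon)$. ∎

## E Proof of the Lower Bound in Theorem 2.3

### E.1 Dependence on size and width

**1. The graph.** Fix an integer $b\ge2$ with $\lambda(b+1/b)>2$. Since $\lambda$ is rational, there are positive integers $A,D$ with
$$D/A=\lambda(b+1/b)-2.$$
For $\lambda=0.85$, one may take $b=2$, $A=8$ and $D=1$.

Take vertex classes of sizes
$$|V_0|=ADb^{2L},\qquad|V_\ell|=Ab^{2L-\ell}\quad(1\le\ell\le L).$$
For each $\ell\ge1$, give every vertex of $V_0$ one neighbor in $V_\ell$, spreading these edges evenly. For $1\le\ell<L$, join $V_\ell$ to $V_{\ell+1}$ by $b^{2L-2\ell-1}$ disjoint complete bipartite graphs. Each has $Ab^{\ell+1}$ vertices in $V_\ell$ and $Ab^\ell$ in $V_{\ell+1}$.

For $1<\ell<L$, a vertex of $V_\ell$ thus has $Db^\ell$ neighbors in $V_0$ and $Ab^\ell$ in each of $V_{\ell\pm1}$. Since $n\le2|V_0|$, we can take $L=\Theta(\log N)$ with $n\le N$ when $N$ is large.

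Both $G$ and $G^\top$ preserve vectors that are constant on each class, so all channels are such vectors. Write $x_\ell$ for the value on $V_\ell$, and put
$$\gamma=\frac{\lambda A}{D+2A}=\frac1{b+1/b}.$$
For $3\le\ell\le L-2$,
$$(G^\top y)_\ell=y_\ell-\gamma(y_{\ell-1}+y_{\ell+1})-(\lambda-2\gamma)y_0, \tag{7}$$
$$(Gx)_\ell=x_\ell-\gamma(bx_{\ell-1}+x_{\ell+1}/b)-\frac{\lambda Dx_0}{L}\,b^\ell. \tag{8}$$
Our choice of $\gamma$ gives the cancellation
$$b^\ell-\gamma(b^{\ell-1}+b^{\ell+1})=0. \tag{9}$$

**2. Counting pieces.** We claim that $\{1,\dots,L\}$ has a partition into at most $\prod_{j=1}^k25(d_j+1)$ intervals such that, on each interval:

- every channel of $X^k$ is constant in $\ell$;
- every channel of $Y^k$ is an affine function of $b^\ell$.

For $k=0$, one interval suffices.

For the primal update, split off the first two and last two levels of each interval as singletons. This multiplies the number of intervals by at most five. On what remains of each interval, (7) and (9) show that $G^\top Y^k$ is constant. Hence $X^{k+1}$ is constant there. On singletons there is nothing to check.

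For the dual update, split in the same way again. By (8), each of the $d_{k+1}$ pre-activations is affine in $b^\ell$ on each resulting interval. It is therefore monotone in $\ell$ and changes sign at most once. Cutting at these changes gives at most $d_{k+1}+1$ subintervals. On each of them, $Y^{k+1}$ is affine in $b^\ell$. This proves the claim.

**3. Many pieces are needed.** Put $\delta=\lambda(1-\lambda)/2$. Every level $\ell\ge1$ has mass
$$\pi(V_\ell)\ge\lambda\pi(V_0)/L\ge\delta/L.$$
Fix an integer $J$ with $2^{1-J}\le\delta/4$. Suppose $\hat x$ has error at most $\delta/8$, and is constant on each interval of a partition into at most $L/(2J)$ intervals.

Let $F$ be the set of levels that are not among the first $J$ of their interval. Then $|F|\ge L/2$, so these levels carry $\pi$-mass at least $\delta/2$. For $\ell\in F$, we have $\hat x_\ell=\hat x_{\ell-J}$ and $|V_\ell|=b^{-J}|V_{\ell-J}|$. Therefore
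$$\sum_{\ell\in F}|V_\ell|\,|\hat x_\ell|\le b^{-J}\|\hat x\|_1\le2^{1-J}\le\delta/4.$$
The error is then at least $\delta/4$, a contradiction.

Taking $\epsilon_0\le\delta/8$, we conclude that
$$\sum_{k=1}^K\log\big(25(d_k+1)\big)\ge\log\log N-O(1). \tag{10}$$
The left side is $O(K\log w)$ and also $O(\sum_kd_k)$. The second estimate gives the lower bound on neurons. The matching upper bound is part 3 at constant width.

### E.2 Dependence on accuracy

Let $m=2K+2$ and consider the path on $\{-m,\dots,m\}$, which has $n=4K+5$ vertices. If $n>N$, then $K=\Omega(N)=\Omega(\log(1/\epsilon))$. Assume now that $n\le N$.

For $|i|\le m-2$, both $G$ and $G^\top$ act by $x_i-\lambda(x_{i-1}+x_{i+1})/2$. By induction, all channels of $X^k$ and $Y^k$ are constant on $|i|\le m-1-2k$. In particular, $\hat x_0=\hat x_1$.

Put $g_i=n\pi_i/\deg(i)-1/2$. The PageRank equations become
$$2g_i=\lambda(g_{i-1}+g_{i+1})\quad(|i|<m),\qquad g_m-\lambda g_{m-1}=\frac{1-\lambda}2.$$
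By symmetry, $g_i=g_0\cosh(\theta i)$, where $\theta>0$ and $\cosh\theta=1/\lambda$. The boundary equation gives $g_0\ge(1-\lambda)e^{-\theta m}/2$. Thus
$$\epsilon\ge\pi_1-\pi_0=\frac{2g_0(1/\lambda-1)}n\ge e^{-O(K+1)}.$$
For small enough $\epsilon_0$, this gives $K=\Omega(\log(1/\epsilon))$. Combining it with (10) proves Theorem 2.3(1). ∎

## F Proof of Theorem 3.1

We program the network as in D.1, taking additive constants from the channels $u=\mathbf 1$ and $y^0=\mathbf 1$. For $\beta\in[0,1]^m$, we have $(G^\top\beta)_a=\beta_{s(a)}-\lambda(P^\top\beta)_a$. Hence
$$\beta_{s(a)}=1\ \Longrightarrow\ \operatorname{dec}(\beta)_a=1,\qquad\qquad\operatorname{dec}(\beta)_a\le\frac{\beta_{s(a)}}{1-\lambda}. \tag{11}$$

**1. Reporting flags to states.** Given flags $f^0\in[0,1]^n$ on the variable side, we compute $o\in[0,1]^m$ on the constraint side with two properties:

- $o_s=0$ if every action of $s$ has flag $0$;
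- $o_s=1$ if some action of $s$ has flag $1$.

Set $M=4N/(1-\lambda)$ and $R=\lceil\log(4N)/(1-\lambda)\rceil$. For $0\le k<R$, compute
$$\beta^k=\operatorname{clip}(MGf^k),\qquad f^{k+1}=\big(f^k-\operatorname{dec}(\beta^k)\big)^+.$$
Keep a running sum of the $\beta^k$ and output $o=\operatorname{clip}\big(\frac2{1-\lambda}\sum_k\beta^k\big)$. This uses constant width and $O(\log N)$ layers.

If all flags of $s$ are zero, they remain zero. Then $(Gf^k)_s\le0$ for all $k$, and $o_s=0$.

If $\beta^k_s=1$, then (11) clears all flags of $s$. Otherwise $(Ef^k)_s<\lambda(Pf^k)_s+1/M$. Summing over the states of the second kind gives
$$\|f^{k+1}\|_1\le\lambda\|f^k\|_1+N/M.$$
Thus $\|f^R\|_1\le\lambda^RN+1/4\le1/2$, so a flag that started at $1$ has fallen by at least $1/2$. By (11), its state satisfies $\sum_k\beta_s^k\ge(1-\lambda)/2$. Hence $o_s=1$.

**2. Contraction.** We maintain $v^*\le y\le v^*+\Delta\mathbf 1$, starting from $\Delta=1/(1-\lambda)$ and $y=\Delta\mathbf 1$. Put $\delta=(1-\lambda)\Delta/3$. Apply Step 1 to
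$$f^0=\operatorname{clip}\big((G^\top y-c)/\delta-\mathbf 1\big),$$
and replace $y$ by $y-\delta o$.

If $o_s>0$, some action $a$ of $s$ has $(G^\top y-c)_a>\delta$. Then
$$y_s-\delta>c_a+\lambda(P^\top y)_a\ge v_s^*,$$
so the lower bound on $y$ is preserved.

If $y_s>v_s^*+\Delta-\delta$, an optimal action $a$ of $s$ satisfies
$$(G^\top y-c)_a=\big(G^\top(y-v^*)\big)_a>\Delta-\delta-\lambda\Delta=2\delta.$$
Its flag is $1$, so $o_s=1$.

The invariant therefore holds with $\Delta-\delta$ in place of $\Delta$. The sequence of values of $\Delta$ does not depend on the instance, and it falls below $\epsilon$ after $O(\log(1/\epsilon))$ repetitions. This proves part 1.

**3. Lower bound.** Write $\lambda=p/q$ with positive integers $p<q$. Take state classes $V_0,\dots,V_L$ with $|V_\ell|=p^\ell q^{L-\ell}$. Each state in $V_\ell$ has one action, which moves to a uniformly random state of $V_{\min(\ell+1,L)}$.

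Use two disjoint copies of this process, with all costs $0$ in one and all costs $1$ in the other. Their values are $0$ and $1/(1-\lambda)$. The size is at most $2(L+1)q^L$, so we can take $L=\Theta(\log N)$ for large $N$.

All channels are constant on each class of each copy. On such vectors,
$$(Gx)_\ell=x_\ell-x_{\ell-1}\quad(1\le\ell<L),\qquad(G^\top y)_\ell=y_\ell-\lambda y_{\ell+1}\quad(0\le\ell<L).$$

We claim that on the levels $2k\le\ell\le L-2k$, the rows of $X^k$ do not depend on $\ell$, and the rows of $Y^k$ depend on neither $\ell$ nor the copy. This holds for $k=0$. Given the claim for $k$, the rows of $X^{k+1}$ are independent of $\ell$ on $[2k,L-2k-1]$. Hence $GX^k$ and $GX^{k+1}$ vanish on $[2k+1,L-2k-1]$. There, $Y^{k+1}$ depends only on $Y^k$ and $h$, which proves the claim.

If $4K\le L$, the two copies have the same dual output at level $2K$. One of them then has error at least $1/(2(1-\lambda))>\epsilon$. So $K>L/4$. The argument used neither the width nor the form of the activation. ∎

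## G The Formulation with a Normalization Row

Add to (1) any nonzero multiple of the equation $\mathbf 1^\top x=1$, written as two inequalities, and allow $c=0$ or $c=\mathbf 1$. The solution is still $\pi$. Set $y^0=0$ on the two new rows. Then $y^0$ marks the constraint type, a feature that the implementation of B. Li et al. (2024) also supplies. Theorems 2.2–2.4 and Corollary 2.5 remain valid, with $\mathcal K_K$ defined from the original $n$ rows.

For the upper bounds, every vector $v$ sent through $G^\top$ in Appendix D has entries in $[0,1]$ on the original rows, in the original units. Sending $\min(v^+,y^0)$ instead silences the new rows and changes nothing else.

For the lower bounds, the new rows add only a multiple of $\mathbf 1$ to each primal pre-activation. This preserves $\mathcal K_K$ and both inductions in Appendix E.
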